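# The mixing rate at which design-effect bounds give an empirical-process central limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose a strictly stationary sequence has bounded design effects and satisfies the central limit theorem for each square-integrable function. We show that if its β-mixing coefficients are $O(1/q)$, then Ossiander's $L_2$ bracketing condition gives a uniform central limit theorem, as it does for independent data. The rate is exact. Under any non-increasing bound that is not $O(1/q)$, the only countable classes guaranteed a uniform central limit theorem are those lying, after centring, in a Hilbert–Schmidt ellipsoid; even the empirical distribution function can fail. The proof rests on a maximal inequality, valid for weighted and non-stationary data under a block-coupling condition, in which brackets are measured only by means and variances. It also strengthens the bracketing theorem of Doukhan, Massart and Rio.

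**Keywords and phrases:** Donsker theorem, design effect, absolute regularity, bracketing entropy, survey sampling.

## 1. Introduction

The design effect of a mean is the ratio of its variance to the variance it would have under independent sampling [17]. Lumley [18] proposed that uniformly bounded design effects, together with a pointwise central limit theorem, should extend Ossiander's bracketing theorem [19] to dependent data. The proposal is attractive because it looks at one function at a time and leaves the entropy condition unchanged. However, the argument in [18] passes from variances to the second moment of a supremum, and we show in section 3.3 that the conclusion can fail. This leaves the question of how much more must be assumed.

Later theorems for surveys use other properties of the design: closeness to Poisson or rejective sampling [3], fourth-order inclusion probabilities [4], or independence of the design and the data [12]. Popov [20] shows that conditional independence is not enough in [12], and adds a subgaussian condition.

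For mixing sequences, the benchmark used in [18] is the theorem of Doukhan, Massart and Rio [9]. It assumes summable β-mixing coefficients and measures brackets in a norm $\|\cdot\|_{2,\beta}$. This norm allows for the worst variance compatible with the mixing rate, so it can be much larger than the $L_2$ norm even when every design effect is close to one. Viennet [24] and Rio [21] bounded variances by a weighted $L_2(Q)$ norm. Rio proved uniform central limit theorems involving $Q$ under uniform entropy [21] and, for bounded classes, under $L_1(Q)$ bracketing [22, Chapter 8]. Other bracketing bounds use uniform mixing [7], Rosenthal inequalities [1], or joint control of β- and ρ-mixing coefficients [6].

We determine exactly which β-mixing rates make Lumley's principle true for stationary sequences whose design-effect bound and pointwise central limit theorem hold on all of $L_2(P)$. If $\beta(q)=O(1/q)$, Ossiander's condition suffices unchanged. Any slower non-increasing bound guarantees nothing beyond what second moments give with no mixing at all (Theorem 4). The rate $1/q$ is a familiar borderline for the scalar central limit theorem [5], but here the scalar theorem is assumed and only uniformity is at issue.

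When the rate is $o(1/q)$, brackets with bounded widths can be measured by their actual means and variances, and so can widths that are limits of bounded ones (Theorem 5). In particular, summable coefficients and a finite $L_2(Q)$ bracketing integral give a Donsker theorem. This contains the bracketing theorem of [9], and we know of no earlier proof.

Our proof uses adaptive truncation, as in [19], and coupled blocks whose length depends on the level of the chain, as in [9]. The new step is to truncate block totals instead of single observations. At entropy $H$ we use blocks of size about $\sqrt{n/H}$, and discard a block if the bracket width has an unusually large average on it. The variance bound leaves about $H$ such blocks. Mixing at rate $1/q$ leaves about $H$ blocks on which the coupling fails. Both kinds can be discarded at the cost that Bernstein's inequality already charges.

Section 3 applies the results to sequences, spatial samples and cluster samples, and gives the survey counterexample.

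## 2. Theorems and Proofs

For each $n$ we have observations $X_1,\dots,X_n$ in a standard Borel space, with possibly random weights $W_i\ge0$. Their joint law may depend on $n$. For a set of indices $I$, write
$$Z_If=\sum_{i\in I}W_if(X_i),\qquad \bar Z_If=Z_If-EZ_If,\qquad \mathbb G_nf=n^{-1/2}\bar Z_{[1,n]}f .$$
For a fixed-size sample from $N$ units with common law $P$, the weights $W_i=n/(N\pi_i)$ make $\mathbb G_n(f-Pf)$ the Horvitz–Thompson process of [18]. A class $\mathcal F$ is *Donsker* if $\mathbb G_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight mean-zero Gaussian process.

The β coefficient of two σ-fields is the total variation distance between their joint law and the product of their marginal laws. For a sequence, $\beta(q)$ is the supremum over $t$ of this coefficient between times $\le t$ and times $\ge t+q$.

A *stationary sequence* will mean a strictly stationary $(X_i)_{i\in\mathbb Z}$ with marginal law $P$ and unit weights. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L_2(P)$. For stationary sequences we use the following assumption.

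**Assumption D** For each $f\in L_2(P)$, $\sup_n\operatorname{var}[\mathbb G_nf]<\infty$, and $\mathbb G_nf$ converges in law to a mean-zero, possibly degenerate, normal distribution.

By the uniform boundedness principle, the first part is equivalent to a design-effect bound: there is $\Delta\ge1$ with $\operatorname{var}[\mathbb G_nf]\le\Delta\operatorname{var}[f(X_1)]$ for all $f$ and $n$.

For general data we use two other assumptions. Define the integer $K=K(n)$ by $2^K\le\sqrt n<2^{K+1}$ and put $q_k=2^{K-k}$, so that
$$2^{-k-1}\sqrt n<q_k\le 2^{-k}\sqrt n. \tag{1}$$

**Assumption B** There are constants $\chi,\gamma$ such that, for every $n$ and $0\le k\le K$, there is a partition $\mathcal B_k$ of $\{1,\dots,n\}$ into blocks of size at most $q_k$ with two properties.

1. For $k<K$, each block of $\mathcal B_k$ is a union of at most $\chi$ blocks of $\mathcal B_{k+1}$.
2. The blocks of $\mathcal B_k$ can be given $\chi$ colours, and the data $(W_i,X_i)_{i\in I}$ in each block coupled to a copy with the same law, so that copies of the same colour are independent. The expected number $e_{n,k}$ of blocks that differ from their copies is at most $\gamma4^k$.

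**Assumption V** $\mathcal F$ lies in a linear space $\mathcal L$ of measurable functions with a seminorm $\|\cdot\|$ such that, for all $f\in\mathcal L$ and all $n,i,k$,
$$|E[W_if(X_i)]|\le\|f\|,\qquad \sum_{I\in\mathcal B_k}\operatorname{var}[Z_If]\le n\|f\|^2 .$$

The seminorm need not be monotone, so we define brackets accordingly. A non-empty set $A\subset\mathcal F$ has *size at most* $\epsilon$ if there is a *width* $w\in\mathcal L$ such that
$$\|w\|\le\epsilon,\qquad |f-g|\le w\quad\text{and}\quad\|f-g\|\le\epsilon\quad\text{for all }f,g\in A.$$
Let $N(\epsilon)$ be the least number of such sets that partition $\mathcal F$, and let
$$J(\mathcal F)=\int_0^\infty\sqrt{\log N(\epsilon)}\,d\epsilon.$$
For an $L_2$ norm, $N(\epsilon)$ is at most the usual bracketing number $N_{[\,]}(\epsilon)$.

Finally, $\mathcal F\subset L_2(P)$ is a *Hilbert–Schmidt class* if there are orthonormal functions $\phi_j$ and numbers $\lambda_j\ge0$ with $\sum\lambda_j<\infty$, such that every $f\in\mathcal F$ has an expansion $f-Pf=\sum a_j\sqrt{\lambda_j}\phi_j$ with $\sum a_j^2\le1$.

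We will need three standard results. Constants implied by $\lesssim$ depend at most on $\chi$ and $\gamma$.

**Proposition 1** (Berbee's lemma, iterated; [2], [22, Chapter 5])**.** *Let $U_1,\dots,U_r$ take values in standard Borel spaces. On an enlarged probability space there are independent $U_1^*,\dots,U_r^*$ with the same marginal laws, such that $\Pr[U_j^*\ne U_j]$ is at most the β coefficient between $U_j$ and $(U_1,\dots,U_{j-1})$.* □

**Proposition 2** ([23, Lemmas 2.2.9 and 2.2.10])**.** *For each $t$ in a finite set $T$, let $S_t$ be a sum of independent variables bounded by $a$ in absolute value, with $\operatorname{var}[S_t]\le v$. Then*
$$E\max_t|S_t-ES_t|\lesssim\sqrt{v\log(1+|T|)}+a\log(1+|T|).\qquad\square$$

**Proposition 3** (Pietsch domination; [8, Theorem 2.12])**.** *Let $u$ be a linear map from a Hilbert space to a Banach space. Suppose $\sum_j\|uh_j\|^2\le C\sup_{\|g\|\le1}\sum_j\langle h_j,g\rangle^2$ for all finite families $(h_j)$. Then there is a positive operator $A$ of finite trace with $\|uh\|^2\le\langle Ah,h\rangle$ for all $h$.* □

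Our two theorems are as follows.

**Theorem 4.** *Let $b:\{1,2,\dots\}\to[0,1]$ be non-increasing. Let $\mathcal S$ be the set of stationary sequences with marginal $P$ that satisfy assumption D and have $\beta(q)\le b(q)$ for all $q$.*

*(a) Suppose $qb(q)$ is bounded. Then every $\mathcal F\subset L_2(P)$ with*
$$\int_0^\infty\sqrt{\log N_{[\,]}(\epsilon,\mathcal F,L_2(P))}\,d\epsilon<\infty$$
*is Donsker for every sequence in $\mathcal S$.*

*(b) Suppose $qb(q)$ is unbounded. Then a countable $\mathcal F\subset L_2(P)$ is Donsker for every sequence in $\mathcal S$ if and only if it is a Hilbert–Schmidt class. If it is not, then for each $\eta>0$ there is a sequence in $\mathcal S$, with all design effects in $[1,1+\eta]$, for which $\sup_{\mathcal F}|\mathbb G_nf|$ is not bounded in probability.*

*(c) If $P$ is uniform on $[0,1]$, the indicators of $[0,t]$ for rational $t$ are not a Hilbert–Schmidt class.*

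**Theorem 5.** *Suppose assumptions B and V hold and $J(\mathcal F)<\infty$.*

*(a) For every $n$,*
$$E^*\sup_{f,g\in\mathcal F}|\mathbb G_nf-\mathbb G_ng|\lesssim J(\mathcal F).$$

*(b) Suppose also that $e_{n,k}\to0$ for each fixed $k$, the weights are uniformly bounded, and the bounded functions in $\mathcal L$ are dense in $\mathcal L$. If the finite-dimensional laws of $\mathbb G_n$ on $\mathcal F$ converge to mean-zero Gaussian laws, then $\mathcal F$ is Donsker.*

### 2.1. Truncation of block totals

Fix $D>2J(\mathcal F)$, so that $N(D)=1$. Put $\delta_0=D$ and
$$\delta_k=D4^{-k}+\inf\{\epsilon>0:\log N(\epsilon)\le4^k\},\qquad k\ge1 .$$
Since $\sum_k2^k1\{4^k<\log N(\epsilon)\}\le2\sqrt{\log N(\epsilon)}$, integrating over $\epsilon$ gives
$$\sum_{k\ge0}2^k\delta_k\le2D+2J(\mathcal F). \tag{2}$$

For each $k$, partition $\mathcal F$ into at most $\exp(4^k)$ sets of size at most $\delta_k$, using a single set when $k=0$. Successive common refinements give nested partitions. The $k$th has at most $\exp(4^{k+1})$ cells, each of size at most $\delta_k$.

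Choose a member and a width for each cell. Write $f_k$ and $w_k$ for those of the level-$k$ cell containing $f$. Then
$$|f-f_k|,\ |f-f_{k+1}|,\ |f_{k+1}-f_k|\le w_k,\qquad \|w_k\|,\ \|f_{k+1}-f_k\|\le\delta_k .$$

Call $I\in\mathcal B_k$ *heavy* for $f$ if $Z_Iw_k>4\delta_kq_k$, and *light* otherwise. Define
$$T_{n,m}=n^{-1/2}\max_f\sum_{I\in\mathcal B_m\text{ heavy}}Z_Iw_m .$$
This is a maximum over finitely many cells.

**Lemma 6.** *Under assumptions B and V, for $0\le m\le K$ there is a random variable $U_{n,m}\ge0$ such that*
$$\sup_f|\mathbb G_n(f-f_m)|\le T_{n,m}+U_{n,m},\qquad EU_{n,m}\lesssim\sum_{k=m}^K2^k\delta_k .$$
*Also $ET_{n,0}\le\delta_0$.*

*Proof.* Suppose $\log|T|\le4^{k+2}$. For $t\in T$ and $I\in\mathcal B_k$, let $Y_{I,t}$ be a function of the data in $I$, with $|Y_{I,t}|\le a$ and $\sum_I\operatorname{var}[Y_{I,t}]\le v$. Replacing the blocks by their copies changes every sum $\sum_IY_{I,t}$ by at most $2a$ times the number of blocks that differ. Applying Proposition 2 to each colour therefore gives
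$$E\max_t\Big|\sum_{I\in\mathcal B_k}(Y_{I,t}-EY_{I,t})\Big|\lesssim2^k\sqrt v+4^ka. \tag{3}$$

*Counting heavy blocks.* Let $\nu_k(f)$ be the number of heavy blocks at level $k$. Since $EZ_Iw_k\le\delta_kq_k$, a heavy block has $\bar Z_Iw_k>3\delta_kq_k$. By Chebyshev's inequality and (1),
$$E\nu_k(f)\le n/(9q_k^2)\le4^k. \tag{4}$$
Applying (3) to the indicators of heaviness, with $a=1$ and $v=4^k$, gives
$$E\max_f\nu_k(f)\lesssim4^k. \tag{5}$$

*The decomposition.* Put
$$R_k=\sum_{I\in\mathcal B_k\text{ light}}Z_I(f-f_k),\qquad M_k=\sum_{I\in\mathcal B_k\text{ light}}Z_I(f_{k+1}-f_k).$$
The *parent* of $I\in\mathcal B_{k+1}$ is the block of $\mathcal B_k$ containing it. We have $R_k-R_{k+1}=M_k+C_k$, where
$$C_k=\sum_{I\in\mathcal B_{k+1}}Z_I(f-f_{k+1})\big(1\{\text{parent of }I\text{ light}\}-1\{I\text{ light}\}\big).$$
Hence
$$Z_{[1,n]}(f-f_m)=\sum_{I\in\mathcal B_m\text{ heavy}}Z_I(f-f_m)+\sum_{k=m}^{K-1}(M_k+C_k)+R_K. \tag{6}$$
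We centre each term and bound it separately.

*The terms $M_k$.* These depend on $f$ only through its level-$(k+1)$ cell, and their summands are bounded by $4\delta_kq_k$. Let $Y=Z_I(f_{k+1}-f_k)$, so that $|EY|\le\delta_kq_k$. Then
$$\operatorname{var}[Y1\{I\text{ light}\}]\le E(Y1\{I\text{ light}\}-EY)^2\le\operatorname{var}[Y]+\delta_k^2q_k^2\Pr[I\text{ heavy}].$$
By assumption V and (4), these variances sum to at most $2n\delta_k^2$. Now (3) and (1) give $E\max_f|M_k-EM_k|\lesssim2^k\delta_k\sqrt n$.

*The terms $C_k$.* A heavy block with a light parent contributes at most $4\delta_kq_k$, because $|f-f_{k+1}|\le w_k$ and the weights are non-negative. A light block with a heavy parent contributes at most $4\delta_{k+1}q_{k+1}$. Other blocks contribute nothing. Thus
$$|C_k|\le4\delta_kq_k\max_f\nu_{k+1}(f)+4\chi\delta_{k+1}q_{k+1}\max_f\nu_k(f).$$
By (5), the right side has expectation $\lesssim2^k(\delta_k+\delta_{k+1})\sqrt n$. This also bounds $|EC_k|$.

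*The term $R_K$.* Since $q_K=1$, we have $|R_K|\le4n\delta_K\le8\cdot2^K\delta_K\sqrt n$.

*The first term of (6).* Its absolute value is at most $\sqrt n\,T_{n,m}$. On a heavy block,
$$Z_Iw_m\le\tfrac43\bar Z_Iw_m\le\frac{4(\bar Z_Iw_m)^2}{9\delta_mq_m}.$$
So, for each fixed $f$,
$$E\sum_{I\in\mathcal B_m\text{ heavy}}Z_Iw_m\le\frac{4n\delta_m}{9q_m}\le2^m\delta_m\sqrt n.$$
This bounds the centring of the first term. It also bounds $ET_{n,0}$, as there is only one cell at level 0. □

*Proof of Theorem 5.* Part (a) follows from Lemma 6 with $m=0$ and from (2), on letting $D\downarrow2J(\mathcal F)$.

For (b), Lemma 6 and the finite-partition criterion for tightness [23, Theorems 1.5.4 and 1.5.6] reduce the problem to showing
$$\lim_{m\to\infty}\limsup_{n\to\infty}\Pr[T_{n,m}>\epsilon]=0\qquad\text{for all }\epsilon>0. \tag{7}$$
We show that, for fixed $m$ and $w\in\mathcal L$,
$$\max_{I\in\mathcal B_m}|\bar Z_Iw|=o_p(\sqrt n). \tag{8}$$
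There are finitely many widths at level $m$, so (8) implies that $T_{n,m}=0$ with probability tending to one.

For any $u\in\mathcal L$, assumption V gives $\Pr[\max_I|\bar Z_Iu|>\epsilon\sqrt n]\le\|u\|^2/\epsilon^2$. By density, it is enough to prove (8) when $|W_iw(X_i)|\le M$ for a constant $M$.

Fix $l>m$ and replace the level-$l$ blocks by their copies. This changes nothing outside an event of probability at most $e_{n,l}\to0$. Each $\bar Z_Iw$, $I\in\mathcal B_m$, now splits by colour into $\chi$ sums $S_{I,c}$ of independent centred terms bounded by $2Mq_l$. Their variances satisfy
$$v_{I,c}\le M^2q_lq_m,\qquad\sum_{I,c}v_{I,c}\le n\|w\|^2.$$
Therefore
$$\sum_{I,c}ES_{I,c}^4\le\sum_{I,c}(3v_{I,c}^2+4M^2q_l^2v_{I,c})\le7M^2\|w\|^22^{-l}n^2 .$$
Markov's inequality gives (8), on letting $n\to\infty$ and then $l\to\infty$. □

### 2.2. The critical rate

For a sequence, let $\mathcal B_k$ consist of the non-empty intervals $((j-1)q_k,jq_k]\cap[1,n]$, coloured by the parity of $j$. Proposition 1 and (1) give
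$$e_{n,k}\le n\beta(q_k)/q_k\le4^{k+1}q_k\beta(q_k). \tag{9}$$
Thus assumption B holds whenever $\beta(q)\le B/q$ for a constant $B$.

In Theorem 4(a), assumption V holds with $\|f\|=\sqrt\Delta\,\|f\|_2$, and $J(\mathcal F)<\infty$. Finite-dimensional convergence follows from assumption D by linearity. Since $e_{n,k}$ need not tend to zero, we need a different proof of (7). By (2), $2^m\delta_m\to0$, so the next lemma completes the proof of Theorem 4(a).

The idea is that the central limit theorem forces an unusually large block total to be cancelled. Non-negativity prevents cancellation by the neighbouring blocks, and mixing makes cancellation from further away unlikely.

**Lemma 7.** *For a stationary sequence satisfying assumption D and $\beta(q)\le B/q$, and for fixed $m$ and $\epsilon>0$,*
$$\limsup_n\Pr[T_{n,m}>\epsilon]\le128B\,2^m\delta_m/\epsilon .$$

*Proof.* Write $\delta=\delta_m$ and let $\mathcal W$ be the finite set of level-$m$ widths. Each $w\in\mathcal W$ is non-negative, has $Pw\le\delta$, and has $\operatorname{var}[Z_Iw]\le|I|\delta^2$ on intervals. Put $\ell=\lceil n^{2/3}\rceil$.

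*Step 1.* We claim that for $w\in\mathcal W$ and $x>0$,
$$(n/\ell)\Pr\big[|\bar Z_{[1,\ell]}w|>x\sqrt n\big]\to0. \tag{10}$$
Let $g=\lceil\sqrt n\rceil$ and $r=\lfloor n/(\ell+g)\rfloor$. Split $[1,n]$ into $r$ intervals of length $\ell$, alternating with $r$ gaps of length $g$, and a remainder.

Since $r\beta(g)\to0$, Proposition 1 lets us replace either the intervals or the gaps by independent copies. The gap copies and the remainder have total variance $o(n)$, so the gaps and remainder contribute $o_p(1)$ to $\mathbb G_nw$. By assumption D, a sum of $r$ independent copies of $n^{-1/2}\bar Z_{[1,\ell]}w$ is then asymptotically normal. These summands tend to zero in probability, so (10) is the necessary condition in the normal convergence criterion [16, Theorem 5.15].

Call the intervals $((j-1)\ell,j\ell]$ that meet $[1,n]$ *long*. Let $\Omega_n$ be the event that $|\bar Z_\Lambda w|\le\delta q_m/3$ for all long $\Lambda$ and all $w\in\mathcal W$. By (10), $\Pr[\Omega_n]\to1$.

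*Step 2.* For any integer $k\le m$, possibly negative, put $q_k=2^{K-k}$ and consider the intervals $I=((j-1)q_k,jq_k]$ that meet $[1,n]$. Call $I$ *bad* if $Z_Iw>4\delta q_k$ for some $w\in\mathcal W$. Let $\Gamma_k$ count the bad intervals. We claim that, for fixed $k$,
$$\limsup_nE[\Gamma_k1_{\Omega_n}]\le8B4^k. \tag{11}$$

Write $q=q_k$, which is of order $\sqrt n$. Chebyshev's inequality gives $\Pr[I\text{ bad}]=O(1/q)$. Let $I^+$ be $I$ together with the $q$ indices on each side. There are $O(n/\ell)$ intervals for which $I^+$ is not inside a long interval. They contribute $O(n/(\ell q))=o(1)$ to (11).

Otherwise, write the long interval as $A\cup I^+\cup A'$, with $A$ to the left and $A'$ to the right. If $I$ is bad because of $w$, non-negativity gives
$$\bar Z_{I^+}w>4\delta q-3\delta q=\delta q.$$
On $\Omega_n$ it follows that $\bar Z_Aw<-\delta q/3$ or $\bar Z_{A'}w<-\delta q/3$.

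The event $\{\min_{w\in\mathcal W}\bar Z_Aw<-\delta q/3\}$ has probability $O(\ell/q^2)$, and it depends on observations more than $q$ steps from $I$. The same holds for $A'$. Hence
$$\Pr[\{I\text{ bad}\}\cap\Omega_n]\le2\beta(q)+O(\ell/q^3).$$
Summing over at most $n/q+1$ intervals proves (11), because $n/q^2<4^{k+1}$ and $n\ell/q^4\to0$.

*Step 3.* Fix $k_0<0$. If $\Gamma_{k_0}=0$, every heavy block at level $m$ lies in a bad interval, of some level $k\in(k_0,m]$, whose parent is not bad. On that interval the total of every $w\in\mathcal W$ is at most $4\delta q_{k-1}=8\delta q_k$. So, on $\{\Gamma_{k_0}=0\}$,
$$T_{n,m}\le8\delta\sum_{k_0<k\le m}2^{-k}\Gamma_k .$$
By (11) and Markov's inequality,
$$\limsup_n\Pr[T_{n,m}>\epsilon]\le8B4^{k_0}+128B\,2^m\delta/\epsilon.$$
Let $k_0\to-\infty$. □

### 2.3. Slower rates

**Lemma 8.** *Suppose $\mathcal F$ is not a Hilbert–Schmidt class, and let $\kappa>0$. There are a finite $\mathcal F'\subset\mathcal F$ and a symmetrically distributed random function $h$, taking finitely many bounded, $P$-mean-zero values, such that*
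$$E\langle h,g\rangle^2\le\operatorname{var}_P[g]\quad\text{for all }g\in L_2(P),\qquad\max_{f\in\mathcal F'}|\langle h,f\rangle|\ge\kappa\quad\text{always}.$$

*Proof.* Let $\mathcal H$ be the mean-zero subspace of $L_2(P)$, and let $uh=(\langle h,f\rangle)_{f\in\mathcal F}$, with the supremum norm.

Suppose the inequality in Proposition 3 held for some $C$. Then $\langle h,f\rangle^2\le\langle Ah,h\rangle$ for all $f\in\mathcal F$ and $h\in\mathcal H$. Let $\lambda_j$ be the positive eigenvalues of $A$, with eigenfunctions $\phi_j$. Taking $h\in\ker A$ shows that $f-Pf$ lies in their closed span. Taking $h=\sum_{j\le r}\langle f,\phi_j\rangle\phi_j/\lambda_j$ shows that $\sum_{j\le r}\langle f,\phi_j\rangle^2/\lambda_j\le1$. So $\mathcal F$ would be a Hilbert–Schmidt class.

There are therefore $h_1,\dots,h_r\in\mathcal H$ and a finite $\mathcal F'$ with
$$\sum_j\langle h_j,g\rangle^2\le\tfrac12\|g\|_2^2\quad(g\in\mathcal H),\qquad s^2:=\sum_js_j^2>\kappa^2,$$
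where $s_j=\max_{\mathcal F'}|\langle h_j,f\rangle|$. By approximation in $\mathcal H$ we may take the $h_j$ bounded, at the cost of replacing $\frac12$ by 1. Discard those with $s_j=0$. Let $h$ equal $\pm sh_j/s_j$, each with probability $s_j^2/(2s^2)$. □

*Proof of Theorem 4(b).* Sufficiency is the usual Hilbert-space argument. For a countable Hilbert–Schmidt class, $\mathbb G_nf=\sum_ja_j\sqrt{\lambda_j}\,\mathbb G_n\phi_j$ almost surely, simultaneously for all $f$. By Cauchy–Schwarz,
$$E\sup_f\Big|\sum_{j>r}a_j\sqrt{\lambda_j}\,\mathbb G_n\phi_j\Big|^2\le\Delta\sum_{j>r}\lambda_j .$$
The first $r$ terms converge jointly by assumption D, so $\mathcal F$ is Donsker.

For necessity we superpose rare disturbances on many scales, a device also used in counterexamples such as [10].

*Construction.* For $m\ge1$, take $\mathcal F_m$ and $h_m$ from Lemma 8 with $\kappa=2^m$. Let $c_m$ be a constant bounding $|h_m|$, and put $\theta_m=2^{-m}/c_m$. For an integer $L_m$ define
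$$p_m=\eta2^{-m}/(\theta_mL_m)^2 .$$
Since $qb(q)$ is unbounded, we can choose $L_m$ so that
$$p_mL_m\le2^{-m-1}b(L_m),\qquad p_mL_m\max_{\mathcal F_m}\|f\|_2^2\le1. \tag{12}$$

Independently for each $m$ and $t\in\mathbb Z$, a *shock of type $m$* begins at time $t$ with probability $p_m$. It carries an independent copy of $h_m$. Let $H_{m,i}$ be the function carried by the latest type-$m$ shock beginning in $(i-L_m,i]$, or zero if there is none.

Let $\tau_i$ be iid, independent of the shocks, with $\Pr[\tau_i=m]=2^{-m}$. Using an independent uniform variable for each $i$, generate $X_i$ from the $P$-density $1+H_{\tau_i,i}/c_{\tau_i}$. The sequence is stationary, and by symmetry its marginal law is $P$. Given the shocks, the $X_i$ are independent, have densities at most 2, and satisfy
$$E[f(X_i)\mid\text{shocks}]=Pf+\sum_m\theta_m\langle H_{m,i},f\rangle. \tag{13}$$

*Mixing.* Delete all shocks beginning at times $\le0$. The resulting version of $(X_i)_{i\ge q}$ is independent of the original $(X_i)_{i\le0}$. It differs from the original future with probability at most
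$$\sum_{m:L_m>q}p_mL_m\le b(q)/2,$$
by (12) and monotonicity of $b$. The joint law and the product law each change by at most this amount, so $\beta(q)\le b(q)$.

*Design effects.* By (13) and symmetry, for $i\ne j$,
$$\operatorname{cov}[f(X_i),f(X_j)]=\sum_m\theta_m^2\,E\langle h_m,f\rangle^2\,\Pr[H_{m,i}\text{ and }H_{m,j}\text{ come from the same shock}].$$
These covariances are non-negative. Their sum over $j\ne i$ is at most
$$\sum_m\theta_m^2p_mL_m^2\operatorname{var}_P[f]=\eta\operatorname{var}_P[f].$$
So every design effect lies in $[1,1+\eta]$.

*The pointwise central limit theorem.* Let $f$ be bounded. Replace $X_i$ by an independent draw from $P$ whenever $\tau_i>M$. The new sequence is stationary and finitely dependent, so it satisfies the central limit theorem [13].

The changes in $f(X_i)$ have mean zero and second moment $O(2^{-M})$. Their covariances are given by the formula above, restricted to $m>M$. Hence the change in $\mathbb G_nf$ has variance $O(2^{-M})$, uniformly in $n$. Asymptotic normality is preserved under such uniform $L_2$ approximation. The design-effect bound extends it in the same way to all $f\in L_2(P)$. The sequence therefore belongs to $\mathcal S$.

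*Failure of uniformity.* Take $n=\lceil1/p_m\rceil$. Consider the event that exactly one type-$m$ shock begins in $(1-L_m,n]$, and that it begins in $[1,n-L_m+1]$. Since $p_mL_m\to0$, its probability tends to $1/e$ as $m\to\infty$.

Let $\mathbb G_n'$ be the process obtained by reversing the signs of all type-$m$ shocks, keeping all other randomness fixed. It has the same law as $\mathbb G_n$. Condition on the shocks and, on the event above, choose $f\in\mathcal F_m$ whose inner product with the shock has absolute value at least $2^m$.

Then $\mathbb G_nf-\mathbb G_n'f$ is a sum of $L_m$ conditionally independent terms. Its conditional mean has absolute value at least
$$2\theta_mL_m2^m/\sqrt n\ge\sqrt{2\eta2^m}.$$
Its conditional variance is at most $8L_m\|f\|_2^2/n\le8$, by (12). Chebyshev's inequality and the equality of laws give, along these values of $n$,
$$\liminf_{m\to\infty}\Pr\Big[\sup_{\mathcal F}|\mathbb G_nf|\ge\tfrac12\sqrt{\eta2^m}\Big]\ge\frac1{2e}.\qquad\square$$

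*Proof of Theorem 4(c).* We use the classical logarithmic growth of the conjugate Dirichlet kernel. Let $U$ be uniform on $[0,1]$ and
$$h(x)=2\sum_{k=1}^M\sin2\pi k(x-U).$$
Bessel's inequality gives $E\langle h,g\rangle^2\le\|g\|_2^2$. For a Hilbert–Schmidt class we would therefore have $E\sup_f\langle h,f\rangle^2\le\sum\lambda_j$ for every $M$.

But the integral of $h$ over the arc $[U,U+\frac12]$, taken modulo 1, is $\sum_{k\le M,\ k\text{ odd}}2/(\pi k)$. This is a difference of two values of the continuous function $t\mapsto\int_0^th$, and it diverges with $M$. □

## 3. Assessing the assumptions

### 3.1. Examples

*Maximal correlation.* If the ρ-mixing coefficients of a stationary sequence satisfy $\sum_j\rho(2^j)<\infty$, then assumption D holds [14]. Theorem 4(a) gives the following.

**Corollary 9.** *For a stationary sequence with $\sum_j\rho(2^j)<\infty$ and $\beta(q)=O(1/q)$, every class in $L_2(P)$ with a finite $L_2(P)$ bracketing integral is Donsker.* □

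*Design effects on the class alone.* For a stationary sequence with $\beta(q)=o(1/q)$, (9) shows that $e_{n,k}\to0$. Assumption V holds with
$$\|f\|_*=\max\Big\{|Pf|,\ \sup_n\operatorname{var}[\mathbb G_nf]^{1/2}\Big\},$$
and we may take $\mathcal L$ to be the bounded functions for which this is finite. Theorem 5 then needs the central limit theorem only on the span of $\mathcal F$.

For the distribution function in $\mathbb R^d$, the usual bracket widths are bounded pointwise limits of differences of orthant indicators. They inherit any design-effect bound on those differences. Thus, at this mixing rate, a uniform design-effect bound on the differences and finite-dimensional Gaussian convergence imply the Donsker theorem. This is the application that motivated [18].

*Spatial samples.* Suppose the observations lie at distinct non-random sites of $\mathbb Z^d$. Let $\beta_*(s)$ bound, uniformly in $n$, the β coefficient between the data in any cube of side $s$ and all data at distance more than $s$ from it.

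Use dyadic cubes of side $s_k=2^{\lfloor(K-k)/d\rfloor}$ as blocks, with $2^d$ colours given by parity. Proposition 1 gives
$$e_{n,k}\le n\beta_*(s_k)\le4^{k+1+d}s_k^{2d}\beta_*(s_k).$$
So assumption B holds, with $e_{n,k}\to0$, for any arrangement of sites if $\beta_*(s)=o(s^{-2d})$. If the sites fill a cube, there are only $O(n/q_k)$ blocks and $o(s^{-d})$ suffices. Finite-range Markov fields under Dobrushin's condition, the spatial model considered in [18], have exponentially decreasing $\beta_*$ [11, Theorem 2.1.3].

*Cluster samples.* For independent clusters of non-random sizes $m_c$, cut each cluster into consecutive pieces of length $q_k$, the last possibly shorter. Only pieces of clusters larger than $q_k$ need to be replaced, so
$$e_{n,k}\le2q_k^{-1}\sum_{c:m_c>q_k}m_c.$$
Assumption B holds if the fraction of the sample in clusters larger than $q$ is $O(1/q)$, uniformly in $n$. Also $e_{n,k}\to0$ if $\max_cm_c=o(\sqrt n)$.

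### 3.2. Comparison with the Doukhan–Massart–Rio theorem

**Corollary 10.** *Let a stationary sequence have $\sum_q\beta(q)<\infty$. Let $Q\ge P$ be a finite measure with $\operatorname{var}[\mathbb G_nf]\le Qf^2$ for all $n$ and all $f\in L_2(Q)$. Then every class in $L_2(Q)$ with a finite $L_2(Q)$ bracketing integral is Donsker. Such a $Q$ always exists, and can be chosen with $\|f\|_{Q,2}\le2\|f\|_{2,\beta}$.*

*Proof.* Summability and monotonicity give $q\beta(q)\to0$. Assumption V holds in $L_2(Q)$, where bounded functions are dense. The central limit theorem holds for bounded functions [15, Theorem 18.5.4], and so by approximation on all of $L_2(Q)$. Theorem 5(b) applies.

To construct $Q$ we follow the idea of [21, 24]. Let $\mu_q$ be the law of $(X_0,X_q)$ minus $P\otimes P$. Let $Q_q$ be the sum of the two marginals of $|\mu_q|$, and put $Q=P+\sum_{q\ge1}Q_q$. Then $2|\operatorname{cov}[f(X_0),f(X_q)]|\le Q_qf^2$, which gives the variance bound.

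Also $Q_q\le4P$, and $Q_q$ has mass at most $4\beta(q)$. So $Q$ is finite. Writing $f^*$ for the decreasing rearrangement of $|f|$, and setting $\beta(0)=1$,
$$Qf^2\le4\sum_{q\ge0}\int_0^{\beta(q)}f^*(u)^2\,du=4\|f\|_{2,\beta}^2.\qquad\square$$

The gain over [9] can be large. Suppose $\beta(q)\asymp q^{-a}$, and consider a class of sets whose $L_2(P)$ bracketing entropy is of order $\epsilon^{-r}$. The condition of [9] requires $a>1$ and $r<2(1-1/a)$. Under assumption D, Theorem 4 allows every $a\ge1$ and every $r<2$.

### 3.3. A survey design for which uniformity fails

Lemma 8 also gives a counterexample in the setting of [18, Theorem 3]. Let the population consist of $N\ge2n$ iid uniform variables, and let $\mathcal F$ be the class in Theorem 4(c). Take $h$ from Lemma 8, independent of the population, with $\kappa=\kappa_n\to\infty$ so slowly that $|h|\le n^{1/4}$ for large $n$.

Given $h$ and the population, sample units independently with probabilities
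$$\frac nN\Big(1+\frac{h(X_i)}{\sqrt{n\kappa}}\Big).$$
Averaging over $h$ gives $\pi_i=n/N$ and $\pi_{ij}>0$. The Horvitz–Thompson process is
$$\mathbb G_n^\pi f=n^{-1/2}\sum_{i\in\text{sample}}(f(X_i)-Pf),$$
and direct calculation gives
$$\operatorname{var}[\mathbb G_n^\pi f]=\operatorname{var}_P[f]+(1-1/N)\,E\langle h,f\rangle^2/\kappa .$$
All design effects therefore lie in $[1,1+1/\kappa]$.

Given $h$, and for $f\in\mathcal F$, $\mathbb G_n^\pi f$ is a sum of independent terms bounded by $n^{-1/2}$. It has mean $\langle h,f\rangle/\sqrt\kappa$ and variance $\operatorname{var}_P[f]+o(1)$, uniformly in $f$ and $h$. For fixed $f$ the mean tends to zero in probability, so the pointwise central limit theorem holds with the iid variance. For some $f$ depending on $h$, however, the mean has absolute value at least $\sqrt\kappa$. Hence $\sup_{\mathcal F}|\mathbb G_n^\pi f|\to\infty$ in probability.

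## 4. Summary

For stationary sequences with bounded design effects and a central limit theorem for each square-integrable function, β-mixing at rate $O(1/q)$ is exactly what is needed to retain Ossiander's theorem. Any slower non-increasing bound guarantees only the Hilbert–Schmidt classes, which exclude the uniform distribution function. The maximal inequality also covers weighted, spatial and clustered data under assumptions B and V.

Two limitations remain. At the critical rate we use the central limit theorem for bracket widths as well as for members of the class, and we do not know whether this can be avoided. Assumption B also need not hold when most of the sample lies in very large clusters, each with a shared random effect.

## References

[1] S. Ben Hariz. Uniform CLT for empirical process. *Stochastic Processes and their Applications*, 115:339–358, 2005.

[2] H. C. P. Berbee. *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum, Amsterdam, 1979.

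[3] P. Bertail, E. Chautru, and S. Clémençon. Empirical processes in survey sampling with (conditional) Poisson designs. *Scandinavian Journal of Statistics*, 44:97–111, 2017.

[4] H. Boistard, H. P. Lopuhaä, and A. Ruiz-Gazen. Functional central limit theorems for single-stage sampling designs. *Annals of Statistics*, 45:1728–1758, 2017.

[5] Yu. A. Davydov. Mixing conditions for Markov chains. *Theory of Probability and its Applications*, 18:312–328, 1973.

[6] N. Deb and D. Mukherjee. Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978, 2024.

[7] J. Dedecker and S. Louhichi. Maximal inequalities and empirical central limit theorems. In *Empirical Process Techniques for Dependent Data*, pages 137–159. Birkhäuser, 2002.

[8] J. Diestel, H. Jarchow, and A. Tonge. *Absolutely Summing Operators*. Cambridge University Press, 1995.

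[9] P. Doukhan, P. Massart, and E. Rio. Invariance principles for absolutely regular empirical processes. *Annales de l'Institut Henri Poincaré, Section B*, 31:393–427, 1995.

[10] D. Giraudo and D. Volný. A strictly stationary β-mixing process satisfying the central limit theorem but not the weak invariance principle. *Stochastic Processes and their Applications*, 124:3769–3781, 2014.

[11] X. Guyon. *Random Fields on a Network*. Springer, 1995.

[12] Q. Han and J. A. Wellner. Complex sampling designs: uniform limit theorems and applications. *Annals of Statistics*, 49:459–485, 2021.

[13] W. Hoeffding and H. Robbins. The central limit theorem for dependent random variables. *Duke Mathematical Journal*, 15:773–780, 1948.

[14] I. A. Ibragimov. A note on the central limit theorem for dependent random variables. *Theory of Probability and its Applications*, 20:135–141, 1975.

[15] I. A. Ibragimov and Yu. V. Linnik. *Independent and Stationary Sequences of Random Variables*. Wolters-Noordhoff, 1971.

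[16] O. Kallenberg. *Foundations of Modern Probability*. Springer, 2nd edition, 2002.

[17] L. Kish. *Survey Sampling*. Wiley, 1965.

[18] T. Lumley. An empirical-process central limit theorem for complex sampling under bounds on the design effect. Preprint.

[19] M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. *Annals of Probability*, 15:897–919, 1987.

[20] I. Popov. Comment on "Complex sampling designs: uniform limit theorems and applications". arXiv:2612.07735, 2026.

[21] E. Rio. Processus empiriques absolument réguliers et entropie universelle. *Probability Theory and Related Fields*, 111:585–608, 1998.

[22] E. Rio. *Asymptotic Theory of Weakly Dependent Random Processes*. Springer, 2017.

[23] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[24] G. Viennet. Inequalities for absolutely regular sequences: application to density estimation. *Probability Theory and Related Fields*, 107:467–492, 1997.
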